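# DISCRETE DYNAMIC PROGRAMMING: THE ORDER OF SENSITIVITY NEEDED FOR BLACKWELL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The setting of this paper is a Markovian decision process with $S$ states, finitely many actions, substochastic transition matrices, and a small interest rate $\rho$. Sections 2–4 deal with discrete time and Section 5 with continuous time.

Veinott [14] introduced the criteria of $n$ discount optimality, which become more selective as $n$ grows. Building on Miller and Veinott [9], he proved that a stationary $S$ discount optimal policy is optimal in the sense of Blackwell [2], and that this can be verified by a policy improvement test of order $S$. Call the least $n$ that can replace $S$ in the first assertion the *depth* $\nu$ of the program. Thus $\nu\le S$, and an example in [14] with exponentially large rewards has $\nu=S$.

Two refinements are known. First, $S$ can be replaced by $S-m$, where $m$ is the number of recurrent classes of an optimal policy; see Lamond and Puterman [7] and [11, Chapter 10]. Second, if the transitions are deterministic and the rewards are integers bounded by $W$, then $\nu=O(\sqrt{S(1+\log W)})$. This is due to Mukherjee and Kalyanakrishnan [10] and Gaubert, Grand-Clément and Katz [6]; see also Allamigeon et al. [1]. It rests on a bound of Borwein, Erdélyi and Kós [3] for the multiplicity of a zero of a polynomial. As noted in [6], that argument does not improve on Veinott's bound when the transitions are random.

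Our purpose is to improve the bound for random transitions. Section 2 reduces the question to the multiplicity of a zero of certain rational functions. Section 3 gives the estimates needed to bound this multiplicity in terms of the poles, without clearing denominators. In Section 4 we prove (Theorem 1) that for every program and every $\epsilon>0$,

$$\nu\le \epsilon\operatorname{tr}H_\epsilon+4\epsilon^{-1}\log 24\kappa. \tag{1}$$

Here $H_\epsilon$ is the reduced resolvent of a stationary Blackwell optimal policy. The number $\kappa$ compares the largest change in expected reward caused by a single deviation from that policy with the first nonzero change. Veinott's bound and both refinements follow from (1). We also obtain the following.

(i) Suppose all positive transition probabilities are at least $\alpha\le\frac12$, and $\kappa\le K$, where $K\ge2$. For fixed $\alpha$, as $S/\log K\to\infty$, the largest possible depth is asymptotic to

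$$\frac{S\log(1/\alpha)}{\log(S/\log K)}$$

(Theorem 2). In particular, for fixed $\alpha$ the depth is $O(S/\log S)$ if the rewards are bounded integers and different actions in a state have different rewards. This order is attained.

(ii) Suppose only that the rewards are integers bounded by $W$ and the probabilities have a common denominator at most $M$, where $M\ge2$. Then $\nu\le S-S/[M(1+2\log M)]+\log 4WS$ (Theorem 3). For $M=2$ this is less than $0.8S+\log 4WS$. If no action can leave the state unchanged, the saving is at least of order $S/\log M$ for fixed $W$ and large $S$, and this order is exact for $M\le e^S$. Without that restriction, the saving can be as small as $O(1+S/M^c)$ for an absolute constant $c>0$ (Theorem 4). We do not determine the best exponent of $M$.

Logarithms are natural unless a base is shown.

## 2. Test functions: discrete parameter.

*Preliminaries.* We use the model of [14]. An action $a$ from the finite set $A_s$, taken in state $s$, earns $r(s,a)$ and leads to state $t$ with probability $p(t\mid s,a)$. The process stops with the remaining probability. Throughout, stopping probabilities are counted among the transition probabilities. Write $p(s,a)$ for the row vector $(p(t\mid s,a))_t$.

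Let $F=\prod_s A_s$. Each $f\in F$ has a reward vector $r(f)$ and a substochastic matrix $P(f)=I+Q(f)$. A policy is a sequence $\pi=(g_1,g_2,\dots)$ in $F$, and $f^\infty=(f,f,\dots)$. With $\beta=(1+\rho)^{-1}$ and $P^N(\pi)=P(g_1)\cdots P(g_N)$, the return is

$$V_\rho(\pi)=\sum_{N\ge0}\beta^{N+1}P^N(\pi)r(g_{N+1}).$$

For $n\ge-1$, a policy $\pi^*$ is $n^\pm$ *discount optimal* if

$$\liminf_{\rho\to0\pm}|\rho|^{-n}[V_\rho(\pi^*)-V_\rho(\pi)]\ge0\quad\text{for all }\pi.$$

It is $\infty^\pm$ *discount optimal* if it maximizes $V_\rho$ for all small $\pm\rho>0$. Blackwell's criterion is $\infty^+$. The minus sign is allowed only in the transient case, where every $P(f)$ has spectral radius below one.

Let $D_n^\pm$ be the set of $f$ for which $f^\infty$ is $n^\pm$ discount optimal. These sets decrease with $n$, and $D_\infty^\pm$ is nonempty [2], [14, Section 4]. The *depth* $\nu^\pm$ is the least $n\ge-1$ with $D_n^\pm=D_\infty^\pm$.

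By [14, Lemma 1 and Corollary 4], for all small $\pm\rho>0$ and all $\pi$,

$$V_\rho(\pi)-V_\rho(f^\infty)=\sum_{N\ge0}\beta^{N+1}P^N(\pi)v_\rho(g_{N+1},f), \tag{2}$$

where $v_\rho(g,f)=r(g)-r(f)+[P(g)-P(f)]V_\rho(f^\infty)$.

*Order and spread.* If $g(s)=a$, the $s$th component of $v_\rho(g,f)$ is $\phi(\beta)=\sum_{t\ge0}c_t\beta^t$, where

$$c_0=r(s,a)-r(s,f(s)),\qquad c_t=[p(s,a)-p(s,f(s))]P(f)^{t-1}r(f)\quad(t\ge1). \tag{3}$$

Thus $c_t$ is the change in expected reward $t$ periods after a single deviation from $f$. Those $\phi$ that do not vanish identically are the *test functions* of $f$. They are rational and have at most a simple pole at $\beta=1$.

The *order* of a test function is the exponent of the leading term in its Laurent expansion about $\rho=0$. If $c_\tau$ is its first nonzero coefficient, its *spread* is

$$\kappa(\phi)=\sup_t|c_t|/|c_\tau|.$$

Let $\nu(f)$ and $\kappa(f)$ be the largest order and the largest spread of a test function of $f$. If there is no test function, put $\nu(f)=-1$ and $\kappa(f)=1$. If all rewards have absolute value at most $W$, then $|c_t|\le2W$, so $\kappa(f)$ is always finite.

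Veinott's test of order $n$ asks whether a set $G_n^\pm(f)$ of improvements is empty. In our terms, it is empty exactly when $f$ has no test function of order at most $n$ that is positive for small $\pm\rho>0$. The following lemma is the standard link between test functions and optimality (cf. [9], [14, Theorem 4]).

**LEMMA 1.** *If $n\ge\nu(f)$, the following are equivalent.*

1°. $f\in D_n^\pm$.

2°. *$G_n^\pm(f)$ is empty.*

3°. $f\in D_\infty^\pm$.

*When they hold, every $n^\pm$ discount optimal policy, stationary or not, is $\infty^\pm$ discount optimal. In particular, $\nu^\pm\le\nu(f)$ for each $f\in D_\infty^\pm$.*

**PROOF.** If a test function $\phi$ violates 2°, the corresponding single deviation gains $\beta\phi$, so 1° fails. If 2° holds, every test function is negative for small $\pm\rho>0$, since all have order at most $n$. Then (2) gives 3°. Clearly 3° implies 1°.

Under these conditions there is a $c>0$ such that every test function is at most $-c|\rho|^n$ for small $\pm\rho>0$. If one of them occurs in (2) with positive weight, $\pi$ is not $n^\pm$ discount optimal. Otherwise $V_\rho(\pi)=V_\rho(f^\infty)$. ∎

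Let $m=m(f)$ be the number of recurrent classes of $P(f)$, not counting the stopped position. It equals the algebraic multiplicity of the eigenvalue 1.

**LEMMA 2.** *Let $\phi$ be a test function of $f$ with order $j$ and first nonzero coefficient $c_\tau$. Put $\Phi(z)=z^\tau\phi(1/z)/c_\tau$. Then*

$$\Phi(z)=\prod_{i=1}^S\frac{z-\mu_i}{z-\lambda_i}, \tag{4}$$

*where the $\lambda_i$ are the eigenvalues of $P(f)$, exactly $j+m$ of the $\mu_i$ equal 1, and at least $\tau$ of them equal 0. Moreover,*

$$|\Phi(z)|\le\kappa(\phi)\frac{|z|}{|z|-1},\qquad |z|>1. \tag{5}$$

**PROOF.** By (3),

$$\phi(1/z)=c_0+[p(s,a)-p(s,f(s))][zI-P(f)]^{-1}r(f).$$

Hence $\Phi(z)\det[zI-P(f)]$ is a polynomial divisible by $z^\tau$. It is monic of degree $S$ because $\Phi(\infty)=1$, and it vanishes to order $j+m$ at 1. Finally, (5) follows from $\Phi(z)=\sum_{t\ge0}(c_{\tau+t}/c_\tau)z^{-t}$. ∎

## 3. Zeros, poles, and the reduced resolvent: discrete parameter.

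*A weighted Jensen inequality.* We use the classical relation between the Fourier coefficients of $\log|\Phi|$ and the power sums of the zeros and poles, familiar from proofs of the Erdős–Turán theorem such as [12]. Put $\hat\mu=\mu$ if $|\mu|\le1$, and $\hat\mu=1/\bar\mu$ otherwise.

**LEMMA 3.** *Let $\Phi$ be any function of the form (4) with all $|\lambda_i|\le1$. For $0\le\gamma<1$, put*

$$k(z)=(1-\gamma)^2\operatorname{Re}\frac z{1-\gamma z},\qquad \omega(\theta)=1-(1-\gamma)^2\sum_{n\ge1}n\gamma^{n-1}\cos n\theta.$$

*Then $0\le\omega\le2$, the mean of $\omega$ is one, and*

$$\sum_i k(\hat\mu_i)-\sum_i k(\lambda_i)\le\frac1\pi\int_0^{2\pi}\omega(\theta)\log|\Phi(e^{i\theta})|\,d\theta. \tag{6}$$

**PROOF.** The bounds on $\omega$ follow from $\sum n\gamma^{n-1}=(1-\gamma)^{-2}$, and its mean is its constant term. For $|\mu|\le1$ we have, in $L^2$,

$$\log|e^{i\theta}-\mu|=-\operatorname{Re}\sum_{n\ge1}\mu^ne^{-in\theta}/n.$$

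Therefore $\pi^{-1}\int_0^{2\pi}\omega(\theta)\log|e^{i\theta}-\mu|\,d\theta=k(\mu)$. For $|\mu|>1$ we have $|e^{i\theta}-\mu|=|\mu|\,|e^{i\theta}-\hat\mu|$, so the same integral is at least $k(\hat\mu)$. Summing over the factors of (4) gives (6). ∎

*The trace of the reduced resolvent.* Let $P=I+Q$ be an $S\times S$ substochastic matrix with eigenvalues $\lambda_i$, Cesàro limit $P^*$, and $m$ recurrent classes. Its resolvent is

$$R_\epsilon=(\epsilon I-Q)^{-1}=\epsilon^{-1}P^*+H_\epsilon,$$

where the reduced resolvent $H_\epsilon$ is analytic at 0 [14, Lemma 5]. Write $H=H_0$. For an irreducible stochastic matrix, $\operatorname{tr}H$ is Kemeny's constant. Since $\operatorname{tr}P^*=m$,

$$T(\epsilon)\equiv\epsilon\operatorname{tr}H_\epsilon=\epsilon\operatorname{tr}R_\epsilon-m=\sum_{\lambda_i\ne1}\frac{\epsilon}{1+\epsilon-\lambda_i}. \tag{7}$$

We shall need the matrix forest theorem [4] in the following form. Choose for each state in a set $B$ one successor, which may be any state or the stopped position, in such a way that no cycle is formed. The principal minor of $-Q$ on $B$ is the sum, over all such choices, of the product of the chosen transition probabilities. The same holds for $xI-Q$ after $x$ is added to every stopping probability.

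This theorem is applied to Blackwell optimality, for a different purpose, in [1]. The use in 3° below of a determinant to limit the number of small eigenvalues follows an idea of Lück [8].

**LEMMA 4.** *Let $\epsilon>0$.*

1°. $T(\epsilon)\le S-m$.

2°. $T(\epsilon)\le2\epsilon\operatorname{tr}H$.

3°. *If every positive transition probability is at least $\alpha>0$, then for $y>\epsilon$,*

$$T(\epsilon)\le(S-m)\frac{\log[(1+y)/\alpha]}{\log(y/\epsilon)}.$$

**PROOF.** Each term of (7) has modulus at most one, which proves 1°.

For 2° we show that $(H_\epsilon)_{ss}\le2H_{ss}$ for every $s$. Put $\beta=(1+\epsilon)^{-1}$. If $s$ is transient, then $(H_\epsilon)_{ss}=\sum_t\beta^{t+1}(P^t)_{ss}\le H_{ss}$.

If $s$ is recurrent, start the chain in the stationary distribution $\xi$ of its class, and let $\zeta\ge0$ be the time of the first visit to $s$. The identity $\xi R_\epsilon=\epsilon^{-1}\xi$ and the Markov property give

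$$\xi_s+\epsilon(H_\epsilon)_{ss}=\epsilon(R_\epsilon)_{ss}=\xi_s/E\beta^\zeta. \tag{8}$$

Expanding at $\epsilon=0$ shows that $H_{ss}=\xi_sE\zeta$. By stationarity, $\Pr(\zeta=t)$ is nonincreasing in $t$. Thus $\zeta$ may be represented as uniform on $\{0,\dots,L\}$ for a random integer $L$ with $EL=2E\zeta$. Since $\beta^L\le(1+\epsilon L)^{-1}$,

$$\sum_{t=0}^L\beta^t=1+\frac{1-\beta^L}{\epsilon}\ge\frac{L+1}{1+\epsilon L}.$$

By convexity, $E\beta^\zeta\ge(1+2\epsilon E\zeta)^{-1}$. Substitution in (8) proves 2°.

Both sides of 3° are additive over the recurrent classes and the set of transient states. We may therefore suppose that either $m=0$, or $P$ is irreducible and stochastic, with $m=1$. Put $\chi(x)=x^{-m}\det(xI-Q)$. By the forest theorem, $\chi$ has nonnegative coefficients, and a principal minor of $yI-Q$ of order $l$ is at most $(1+y)^l$.

If $m=0$, every state can reach the stopped position, so $\chi(0)\ge\alpha^S$, while $\chi(y)\le(1+y)^S$. If $m=1$, then $\chi(x)+x\chi'(x)$ is the sum of the $S$ principal minors of $xI-Q$ of order $S-1$. Irreducibility gives $\chi(0)\ge S\alpha^{S-1}$, while $\chi(y)\le S(1+y)^{S-1}$. In both cases,

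$$\chi(y)/\chi(0)\le[(1+y)/\alpha]^{S-m}.$$

Finally, $T(x)=x\chi'(x)/\chi(x)$. This is nonnegative and nondecreasing, because $\log\chi(e^t)$ is nondecreasing and convex in $t$. Hence

$$T(\epsilon)\log(y/\epsilon)\le\int_\epsilon^yT(x)\frac{dx}x\le\log\frac{\chi(y)}{\chi(0)},$$

which proves 3°. ∎

## 4. Discount optimality: discrete parameter.

*The general bound.* The next theorem holds for every program. The device of integrating over a circle tangent to the unit circle at 1 comes from the polynomial case [3].

**THEOREM 1.** *For every $f\in F$ and $\epsilon>0$,*

$$\nu(f)\le\epsilon\operatorname{tr}H_\epsilon(f)+4\epsilon^{-1}\log24\kappa(f). \tag{9}$$

*Consequently, if $n$ is at least the integer part of the right side, the conditions $f\in D_n^\pm$, $G_n^\pm(f)=\varnothing$, and $f\in D_\infty^\pm$ are equivalent. When they hold, every $n^\pm$ discount optimal policy is $\infty^\pm$ discount optimal.*

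**PROOF.** Let $\phi$, $j$ and $\Phi$ be as in Lemma 2. Apply Lemma 3, with $\gamma=2/(2+\epsilon)$, to $\Phi(2z-1)$. This function has the form (4), with $(1+\mu_i)/2$ and $(1+\lambda_i)/2$ in place of $\mu_i$ and $\lambda_i$.

Put $h(z)=\operatorname{Re}[(1-\gamma)/(1-\gamma z)]$. Then

$$k(z)=\frac\epsilon2[h(z)-(1-\gamma)],\qquad h\Big(\frac{1+\lambda}2\Big)=\operatorname{Re}\frac\epsilon{1+\epsilon-\lambda}.$$

Also $h(1)=1$ and $h\ge0$ on the closed unit disk. The constants $1-\gamma$ cancel in (6), since both sums have $S$ terms. Thus the left side of (6) is at least

$$\frac\epsilon2[j+m-\epsilon\operatorname{tr}R_\epsilon]=\frac\epsilon2[j-T(\epsilon)].$$

If $z=2e^{i\theta}-1$, then $|z|\le3$ and $|z|^2-1=8\sin^2(\theta/2)$. So (5) gives, for $0<\theta<2\pi$,

$$|\Phi(z)|\le\kappa(f)\frac{|z|(|z|+1)}{|z|^2-1}\le\frac{3\kappa(f)}{2\sin^2(\theta/2)}.$$

The function $-\log\sin^2(\theta/2)$ is nonnegative and has mean $\log4$. Since $0\le\omega\le2$ and $\omega$ has mean one, the right side of (6) is at most

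$$2\log\tfrac32\kappa(f)+4\log4=2\log24\kappa(f).$$

This proves (9), and Lemma 1 gives the rest. ∎

The right side of (9) uses the resolvent of $f$ alone. It therefore supplies a stopping rule for the policy improvement method of [14].

**COROLLARY 1.** *For every $f\in F$,*

$$\nu(f)\le\min\Big\{S-m(f),\ \sqrt{32\operatorname{tr}H(f)\,\log24\kappa(f)}\Big\}.$$

**PROOF.** For the first bound, use 1° of Lemma 4 in (9) and let $\epsilon\to\infty$. For the second, use 2° and take the infimum over $\epsilon$. ∎

**REMARK.** Suppose the transitions are deterministic and the rewards are integers of absolute value at most $W$, where $W\ge1$. Then the $c_t$ are integers, so $\kappa(f)\le2W$. Also $H_{ss}=1$ for a transient state and $H_{ss}<\frac12$ on a cycle. Hence $\nu^\pm\le\sqrt{32S\log48W}$, which has the order found in [6], [10]. With random transitions, Corollary 1 still gives order $\sqrt{S\log24\kappa(f)}$ whenever the eigenvalues of $P(f)$ other than 1 stay a fixed distance from 1.

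*Probabilities bounded away from zero.* In all the examples below, every policy is transient and only one state, the *decision state*, offers a choice. It has two actions, and no transition leads into it. The two elements of $F$ then have test functions $\phi$ and $-\phi$, and their returns from the decision state differ by $\beta\phi$. Hence both $\nu^+$ and $\nu^-$ equal the order of $\phi$. We reach any larger number of states by adding states that stop at once and pay nothing.

Let $N^\pm(S,\alpha,K)$ be the largest value of $\nu^\pm$ among programs with $S$ states in which every positive transition probability is at least $\alpha$ and $\kappa(f)\le K$ for all $f$.

**THEOREM 2.** *Let $0<\alpha\le\frac12$, $K\ge2$, and $\Lambda=S/\log24K$.*

1°. *If $\Lambda>1$, then $N^\pm(S,\alpha,K)\le[5+2\log(1/\alpha)]\,S/\log\Lambda$.*

2°. *For fixed $\alpha$, as $\Lambda\to\infty$,*

$$N^\pm(S,\alpha,K)=(1+o(1))\frac{S\log(1/\alpha)}{\log\Lambda}.$$

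**PROOF.** By Theorem 1 and 3° of Lemma 4,

$$\frac{\nu^\pm}S\le\frac{\log[(1+y)/\alpha]}{\log(y/\epsilon)}+\frac4{\epsilon\Lambda},\qquad y>\epsilon>0.$$

Taking $y=1$ and $\epsilon=\Lambda^{-1/2}$ proves 1°, because $4\Lambda^{-1/2}\le3/\log\Lambda$. Taking $y=1/\log\Lambda$ and $\epsilon=(\log\Lambda)^2/\Lambda$ proves the upper bound in 2°.

For the lower bound, consider a process that waits $b$ times in succession for a run of $l$ successes, each trial succeeding with probability $\alpha$. Its states are $(k,i)$, with $1\le k\le b$ and $0\le i<l$. From $(k,i)$ it moves to $(k,i+1)$ with probability $\alpha$, and to $(k,0)$ otherwise. Here $(k,l)$ means $(k+1,0)$, or stopping if $k=b$. State $(k,l-1)$ pays $\alpha(-1)^k\binom bk$, and the others pay nothing. In expectation this amounts to paying $(-1)^k\binom bk$ when the $k$th run is completed.

In the decision state, one action pays 0 and stops, and the other pays 1 and leads to $(1,0)$. If $\Gamma(\beta)$ is the generating function of the waiting time for one run, then

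$$\phi=\sum_{k=0}^b(-1)^k\binom bk\Gamma^k=(1-\Gamma)^b.$$

By [5, Section XIII.7],

$$\Gamma(\beta)=\frac{(\alpha\beta)^l(1-\alpha\beta)}{1-\beta+(1-\alpha)\alpha^l\beta^{l+1}},\quad\text{so}\quad 1-\Gamma(\beta)=\frac{1-(\alpha\beta)^l}{1+(1-\alpha)\alpha^l\beta^{l+1}/(1-\beta)}.$$

Thus $1-\Gamma$ has a simple zero at 1, and the depth is $b$.

For complex $\beta$ with $|\beta|<1$,

$$\operatorname{Re}\frac{\beta^{l+1}}{1-\beta}=\operatorname{Re}\Big[\frac1{1-\beta}-\sum_{i=0}^l\beta^i\Big]\ge-(l+1)\ge-2l.$$

If $\delta\equiv l\alpha^l\le\frac14$, it follows that $|1-\Gamma|\le(1+\delta)/(1-2\delta)\le e^{4\delta}$ in the unit disk. Since $c_0=1$, Cauchy's inequalities give

$$\kappa(\phi)\le\exp(4bl\alpha^l). \tag{10}$$

Choose the least $l$ with $\alpha^l\le1/(24\Lambda)$, and put $b=\lfloor(S-1)/l\rfloor$. For large $\Lambda$ we have $\delta\le\frac14$, and (10) gives $\kappa(\phi)\le(24K)^{1/6}\le K$. Finally, $l\sim\log\Lambda/\log(1/\alpha)$, and $b\sim S/l$ because $S\ge\Lambda$. ∎

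**REMARK.** Take $l=1$ and $1/b\le\alpha\le\frac14$ in this example. Then $\operatorname{tr}H=1+b/\alpha$ and $\log24\kappa\le8b\alpha$. So the second bound in Corollary 1 is attained, up to a constant factor, at arbitrarily large depths.

The example has large rewards. The next result shows that the order $S/\log S$ persists with the smallest possible ones. We use the partial fraction expansion

$$\prod_{k=1}^b\frac x{x+\theta_k}=1-\sum_{k=1}^b\frac{w_k\theta_k}{x+\theta_k},\qquad \theta_k=\theta_1/k^2,\quad\theta_1>0, \tag{11}$$

in which comparison of residues gives

$$w_k=\prod_{i\ne k}\frac{i^2}{i^2-k^2}=\frac{2(-1)^{k-1}(b!)^2}{(b-k)!\,(b+k)!},\qquad |w_k|\le2.$$

The choice of squares as nodes, which keeps the $w_k$ bounded, is used for polynomials in [3].

**COROLLARY 2.** *Suppose every positive transition probability is at least $\alpha$, where $0<\alpha\le\frac12$. Suppose the rewards have absolute value at most $W$, where $W\ge1$, and the rewards of different actions in the same state differ by at least one. If $S>\log48W$, then*

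$$\nu^\pm\le\frac{[5+2\log(1/\alpha)]\,S}{\log(S/\log48W)}.$$

*For each $S\ge48$ there is such a program, with $\alpha=\frac14$ and rewards in $\{-1,0,1\}$, whose depth is at least $S/(12\log_2S)$.*

**PROOF.** Every test function has $|c_0|\ge1$, so $\kappa(f)\le2W$ and Theorem 2 applies.

For the example, let $h\ge2$, $b=2^h$, $L=2h+2$, $\theta_k=(bk)^{-2}$, and $r_k=-b\theta_kw_k$. Then $|r_k|\le\frac12$ and $\frac14\le\theta_k^{1/(2h)}\le\frac12$ for $1\le k\le b$.

We build a loop for each $k$. Its entry state leads, with probabilities $(1\pm r_k)/2$, to two states paying $\pm1$. Both lead to the first of $2h$ consecutive trials, each of which succeeds with probability $\theta_k^{1/(2h)}$. If all succeed, the process stops. At the first failure it joins a deterministic line of $2h-1$ states ending at the entry state, at the point that makes the round trip last exactly $L$ periods. The loop has $4h+2$ states, and each round ends in stopping with probability $\theta_k$.

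In the decision state, one action pays 0 and stops. The other pays 1 and leads through a line of $h$ states and a fair binary tree of $b-1$ states to a uniformly chosen entry state, which is reached after $L-1$ periods. All unspecified rewards are zero. With $x=\beta^{-L}-1$, (11) gives

$$\phi=1+\frac1b\sum_k\frac{r_k\beta^L}{1-(1-\theta_k)\beta^L}=\prod_k\frac x{x+\theta_k}.$$

So the depth is $b$. The number of states is $b(4h+3)+h\le6hb$. If $h$ is the largest integer with $6h2^h\le S$, then $S<12(h+1)b\le12b\log_2S$. ∎

*Rational data.* When actions may have equal immediate rewards, the spread can be exponentially large in $S$ even if the rewards and denominators are bounded. However, a very small $c_\tau$ then requires a large $\tau$, and by Lemma 2 this leaves fewer zeros available at 1.

**THEOREM 3.** *Suppose the rewards are integers of absolute value at most $W$, where $W\ge1$, and the transition probabilities have a common denominator at most $M$, where $M\ge2$. Let $0<\eta\le1$ be such that $p(s\mid s,a)\le1-\eta$ whenever $p(s\mid s,a)\ne1$. (The value $\eta=1/M$ always qualifies.) Then for every $f\in F$,*

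$$\nu(f)\le S-\frac{\eta S-2\log4WS}{1+2\log M},$$

*and the same bound holds for $\nu^\pm$.*

**PROOF.** For $S=1$ this follows from Corollary 1, so let $S\ge2$. Take $\phi$, $j$, $\tau$ and $\Phi$ as in Lemma 2, and put $d=S-m-j$. That lemma shows that $\tau\le d$. By (3), $c_\tau$ is a nonzero rational with denominator at most $M^\tau$, so $\kappa(\phi)\le2WM^\tau$.

Put $u=1-1/S$, and apply Lemma 3 with $\gamma=0$ to $\Phi(z/u)$. Now $k(z)=\operatorname{Re}z$. Of the numbers $u\mu_i$, there are $S-d$ equal to $u$ and $\tau$ known to equal 0. Each of the other $d-\tau$ contributes at least $-1$ to (6). By (5), $|\Phi(z/u)|\le2WM^\tau S$ on the unit circle. Hence

$$u(S-d)-(d-\tau)-u\operatorname{tr}P(f)\le2\log(2WM^\tau S).$$

Since $\operatorname{tr}[I-P(f)]\le S$, $\tau\le d$ and $2\log M>1$, we obtain

$$\begin{aligned}\operatorname{tr}[I-P(f)]&\le2d+\tau(2\log M-1)+1+2\log2WS\\&\le d(1+2\log M)+2\log4WS.\end{aligned}$$

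A state with $P(f)_{ss}=1$ is a recurrent class, so the left side is at least $\eta(S-m)$. As $d+m=S-j$, it follows that

$$\eta S\le(S-j)(1+2\log M)+2\log4WS.\qquad∎$$

*Sharpness for rational data.* The last construction requires rounding a nilpotent matrix without destroying its nilpotence.

**LEMMA 5.** *There is an absolute positive integer $C$ with the following property. Let $N$ be a real nilpotent $b\times b$ matrix, $b\ge2$, with entries of absolute value at most 2, and let $q$ be a positive integer. Then there is a nilpotent matrix $\tilde N$ such that $q^{13}\tilde N$ has integer entries and every entry of $\tilde N-N$ has absolute value at most $b^C/q$.*

**PROOF.** Write $N=OAO^{-1}$ with $O$ orthogonal and $A$ strictly upper triangular. The entries of $A$ are at most $2b$ in absolute value, since $A$ and $N$ have the same Frobenius norm. A plane rotation is a product of two reflections, so the normal form of $O$ shows that $O=J_1J_2$, where $J_i=I-2E_i$ and $E_i$ is an orthogonal projection.

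Consider such a projection $E$ other than 0 or $I$. In a matrix whose columns are a basis of its range, select a maximal square submatrix of largest absolute determinant. By Cramer's rule, after a permutation of coordinates the range is spanned by the columns of $\binom IX$, where all $|X_{ij}|\le1$. Since $E$ fixes these columns,

$$E=\begin{pmatrix}I\\X\end{pmatrix}\begin{pmatrix}I-YX&Y\end{pmatrix},$$

where $Y$ is the upper right block of $E$, so all $|Y_{ij}|\le1$. The displayed matrix is idempotent for *every* choice of $X$ and $Y$, and its entries have degree at most 3 in theirs.

Regard the entries of the matrices $X$ and $Y$, and those of $A$ above the diagonal, as variables. Then $J_i^2=I$ identically, so $J_1J_2AJ_2J_1$ is always nilpotent. Its entries are integer polynomials of degree at most 13, and the sum of the absolute values of their coefficients is bounded by a fixed power of $b$. Round every variable toward zero to a multiple of $1/q$. The variables remain in $[-2b,2b]$, so the mean value theorem gives the assertion. ∎

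**THEOREM 4.** *There is an absolute constant $c>0$ such that, for all $S\ge4$ and $M\ge2$, each of the following holds for some transient program with $S$ states, rewards in $\{-1,0,1\}$, and transition probabilities having a common denominator at most $M$.*

1°. *All $p(s\mid s,a)$ vanish and $\nu^\pm\ge\lfloor(S-3)/4\rfloor$.*

2°. *All $p(s\mid s,a)$ vanish and $\nu^\pm\ge S-7-5S/\log M$.*

3°. $\nu^\pm\ge S-8-5S/M^c$.

**PROOF.** Call two states a *pair* if their returns are $U$ and $-U$ for a nonzero function $U$ of $\rho$. Start with two states that pay $\pm1$ and stop; for them $U=\beta$, which has order 0. A *cell* is a set of new states with zero rewards that contains a new pair, and whose transitions lead only within the cell, to the preceding pair, or to stopping.

We attach cells one after another. The two actions of the decision state pay nothing and lead to the two members of the last pair. Then $\phi=2U$, so the depth is the order of the last $U$. There are $S-3$ states available for cells.

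For 1°, take two states leading to the members of the old pair, with returns $\pm\beta U$. Two further states, each using a fair coin, have returns $\pm\frac12\beta(U-\beta U)$. This cell has four states and raises the order by one.

For 2° we may assume $M\ge12$, since otherwise the bound is below $-1$. Let $k\ge1$ be the largest integer with $M'\equiv4\cdot3^k\le M$. For $1\le i\le k$, write

$$(1-y)(1-2y)^i=\sum_{t=0}^{i+1}a_ty^t.$$

Then $\sum a_t=0$ and $\sum|a_t|=2\cdot3^i\le M'/2$. Arrange states $0,\dots,i+1$ in a cycle. State $t$ moves to its successor with probability $\frac12$. With probability $|a_t|/M'$ it moves to the member of the old pair with return $(\operatorname{sgn}a_t)U$, and otherwise it stops. The returns satisfy $X_t=\beta(\frac12X_{t+1}+a_tU/M')$. Hence $\sum_tX_t=0$ and

$$X_0=\frac{\beta(1-\beta/2)(1-\beta)^i}{M'[1-(\beta/2)^{i+2}]}\,U.$$

Add one state that moves to 0 with probability $1/M'$, and another that moves to each of $1,\dots,i+1$ with probability $1/M'$. Both stop otherwise. Their returns are $\pm\beta X_0/M'$. This cell has $i+4$ states and raises the order by $i$.

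Divide the available states into $h=\lceil(S-3)/(k+4)\rceil$ groups of size at most $k+4$, and turn each group of size at least five into a cell. The depth is at least $S-3-4h$. Since $k+4\ge\log_3M$, this proves 2°.

For 3° we construct, for every $b\ge2$, a cell of $b+3$ states that raises the order by $b$ and has a common denominator at most $b^{1/c}$. Put $\theta_k=1/(2k^2)$ and $\sigma=1/(6b^2)$. Then

$$\theta_k\ge3\sigma\quad(1\le k\le b),\qquad\sum_k\theta_k<1,\qquad2b\sigma\le1. \tag{12}$$

Let $D=\operatorname{diag}(\theta_k)$, let $\mathbf 1$ be a column of ones, and let $u$ be the row vector $(w_k\theta_k)$, so $|u_k|\le1$. By (11),

$$\det(\rho I+D-\mathbf1u)=\det(\rho I+D)\,[1-u(\rho I+D)^{-1}\mathbf1]=\rho^b.$$

Thus $N=D-\mathbf1u$ is nilpotent. Apply Lemma 5 with $q=72b^{C+4}$, and round the entries of $u$ toward zero to multiples of $1/q$, obtaining $\tilde u$. Every entry of $B\equiv\tilde N+\mathbf1\tilde u$ is within $\sigma^2$ of the corresponding entry of $D$. By (12), $\rho I+B$ is strictly diagonally dominant for $\rho\ge0$, and so is nonsingular.

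Define

$$X=\sigma U(\rho I+B)^{-1}\mathbf1,\qquad X_0=-\sigma\sum_{k=1}^bX_k,\qquad U'=\beta\sigma^2(\sigma U-\tilde uX).$$

Since $B-\mathbf1\tilde u$ is nilpotent, the same determinant identity gives

$$U'=\beta\sigma^3\rho^b\,U/\det(\rho I+B).$$

So the order of $U'$ exceeds that of $U$ by $b$.

It remains to realize $X_0,\dots,X_b$ and $\pm U'$ as returns. Following a device of Turakainen [13], we remove negative coefficients by adding multiples of the identity $X_0+\sigma\sum_lX_l=0$. With $k$ and $l$ running from 1 to $b$, this gives

$$\begin{aligned}
(1+\rho)X_k&=\sum_l(\delta_{kl}-B_{kl}+\sigma^2)X_l+\sigma X_0+\sigma U,\\
(1+\rho)X_0&=\sum_l\sigma\Big(\sum_kB_{kl}-2\sigma\Big)X_l+(1-2\sigma)X_0+b\sigma^2(-U),\\
(1+\rho)(\pm U')&=\sum_l\sigma^2(1\mp\tilde u_l)X_l+\sigma X_0+\sigma^3(\pm U).
\end{aligned}$$

By (12) and the closeness of $B$ to $D$, all coefficients on the right are nonnegative. Their sums in the three lines are at most

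$$1-\theta_k+2b\sigma^2+2\sigma,\qquad\sigma\sum_l\theta_l+1-2\sigma+b\sigma^2,\qquad2b\sigma^2+\sigma+\sigma^3,$$

and each of these is at most one. Use the coefficients as transition probabilities. For $\rho>0$ the equations have a unique solution, so the returns are as required. Every new state has positive probability of moving to the old pair, so the cell is transient. A common denominator is $\sigma^{-3}q^{13}$, which is at most $b^{1/c}$ for a suitable absolute $c>0$.

Finally, put $h=\lceil(S-3)/(\lfloor M^c\rfloor+3)\rceil$ and $b=\lfloor(S-3)/h\rfloor-3$. Then $b\le M^c$. If $b\ge2$, then $h$ copies of the cell give depth $hb\ge S-3-4h$. If $b\le1$, then $S-3-5h\le-1$, and any transient program of the required kind will do. In both cases $\nu^\pm\ge S-3-5h$, and $h\le1+S/M^c$. This proves 3°. ∎

**REMARK.** Consider the programs of Theorem 3 in which all $p(s\mid s,a)$ vanish, so that $\eta=1$. If $S\ge50$, $W\le e^{S/8}$ and $2\le M\le e^S$, Theorems 3 and 4 place their largest depth between

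$$S-\frac{12S}{\log M}\qquad\text{and}\qquad S-\frac S{7\log M}.$$

Without the restriction on $p(s\mid s,a)$, part 3° shows that depth $S-O(1)$ already occurs with rewards in $\{-1,0,1\}$ and a denominator polynomial in $S$. Part 1° shows that the hypothesis of distinct rewards cannot be dropped from Corollary 2, even for fair coins.

## 5. The continuous parameter case.

Let $Q(f)$ now be the generator of a continuous time chain, with stopping allowed, and let $r(f)$ be the vector of reward rates. Choose the unit of time so that $P(f)=I+Q(f)\ge0$ for every $f$. Veinott [14, Section 5] shows that the sets $D_n^\pm$ then coincide with those of the discrete time program $(r(\cdot),P(\cdot))$. They are also unchanged when all rewards are multiplied by a positive constant. Thus Theorem 1 and Corollary 1 bound the continuous time depth, with $\kappa(f)$ computed from (3).

**COROLLARY 3.** *Suppose the reward rates have absolute value at most $W$, where $W\ge1$. Suppose the total rate out of each state, stopping included, is at most the integer $M\ge2$ under every action.*

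1°. *If every positive transition or stopping rate is at least one, the reward rates of different actions in the same state differ by at least one, and $S>\log48W$, then*

$$\nu^\pm\le\frac{(5+2\log2M)\,S}{\log(S/\log48W)}.$$

2°. *If all transition, stopping and reward rates are integers, then*

$$\nu^\pm\le S-\frac{S/M-2\log4WS}{1+2\log M}.$$

**PROOF.** For 1°, apply Corollary 2 to the matrices $I+Q(f)/(2M)$, whose positive transition probabilities are at least $1/(2M)$. For 2°, apply Theorem 3 to $I+Q(f)/M$ with $\eta=1/M$. ∎

## REFERENCES

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. (2026). Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.

[2] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[3] BORWEIN, P., ERDÉLYI, T. and KÓS, G. (1999). Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* **79** 22–46.

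[4] CHAIKEN, S. (1982). A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* **3** 319–329.

[5] FELLER, W. (1968). *An Introduction to Probability Theory and Its Applications* **1** (3rd ed.). Wiley, New York.

[6] GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R. D. (2025). Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545.

[7] LAMOND, B. F. and PUTERMAN, M. L. (1989). Generalized inverses in discrete time Markov decision processes. *SIAM J. Matrix Anal. Appl.* **10** 118–134.

[8] LÜCK, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* **4** 455–481.

[9] MILLER, B. L. and VEINOTT, A. F., JR. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

[10] MUKHERJEE, D. and KALYANAKRISHNAN, S. (2025). Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. *Proc. Internat. Conf. on Automated Planning and Scheduling.*

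[11] PUTERMAN, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

[12] SOUNDARARAJAN, K. (2019). Equidistribution of zeros of polynomials. *Amer. Math. Monthly* **126** 226–236.

[13] TURAKAINEN, P. (1969). Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* **21** 303–309.

[14] VEINOTT, A. F., JR. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **40** 1635–1660.
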